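\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\textup{e}}
\newcommand{\bigo}{\textup{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{Worst-Case Aliasing for Arbitrary Sample Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the short DFTs in an aliasing-based sparse Fourier algorithm must be when their lengths are not required to be coprime. To isolate each of $k$ arbitrary frequencies in a band of width $N$, lengths of order $k\log(2N/k)$ are necessary and sufficient. For $k=N^{o(1)}$ the smallest primes are asymptotically optimal among all sets of lengths, both in the largest length and in the number of distinct sample points. The same method gives the optimal collision probability for hashing by a random modulus. For uniformly random lengths, as used in the Las Vegas algorithm of Lawlor, Wang and Christlieb, we show that the worst-case probability of isolation obeys a Gaussian limit law when $N$ is polynomial in $k$. The transition takes place at length $k\exp\big((\frac12+o(1))(\log\log(N/k))^2\big)$.
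\end{abstract}

\section{Introduction}
\label{sec:intro}

A Discrete Fourier Transform (DFT) of $m$ equispaced samples of a periodic signal sorts its frequencies by their residues modulo $m$. When only $k$ out of $N$ possible frequencies are present, a length $m$ much smaller than $N$ may leave some of them alone in their residue classes. Lawlor, Wang and Christlieb~\cite{LWC} observed that a second DFT, taken at slightly shifted points, both recognizes these isolated frequencies and reveals their values. Their Phaseshift algorithm repeats this step with new lengths until all $k$ frequencies have been found.

The deterministic version of Phaseshift uses prime lengths, and its worst-case bound \cite[Lemma 2.3]{LWC} depends on their being pairwise coprime. The Las Vegas version draws its lengths uniformly from all the integers in an interval. It performs equally well on random signals, but no worst-case bound is given for it. This suggests a question: \emph{what is gained or lost, in the worst case, when the sample lengths may be arbitrary integers?}

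There are reasons to expect either outcome. Primes are scarce, and their scarcity puts a logarithmic factor into the usual bounds, which a larger supply of lengths might remove. On the other hand, a difference of two frequencies can have far more divisors than prime factors, so a single pair of frequencies can spoil many composite lengths at once.

\subsection{Related Work}

Coprime sample lengths were used for deterministic sparse Fourier approximation by Iwen~\cite{Iwen}. The same combinatorial design appears in group testing as the Chinese remainder sieve of Eppstein, Goodrich and Hirschberg~\cite{EGH}. It uses primes of size $\bigo(k\log N)$, whose sum is $\bigo(k^2\log^2N/\log(k\log N))$. The work closest to ours is that of Bailey, Iwen and Spencer~\cite{BIS}, who treat the choice of lengths as an optimization problem and show that primes attain its optimal order. Their problem is posed over \emph{pairwise coprime} lengths. General lower bounds for disjunct matrices, also recalled in~\cite{BIS}, apply to arbitrary lengths but give only the order $\min\{N,k^2\log_kN\}$. When $N=k^3$, for example, this is $k^2$, while primes need $k^2\log k$.

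The randomized counterpart of this design is hashing modulo a random prime of size about $Q$, as in the fingerprints of Karp and Rabin~\cite{KR}. Two distinct integers in $[0,N)$ then collide with probability $\bigo(Q^{-1}\log N)$. The factor $\log N$ is a known obstacle in sparse convolution. Jin and Xu~\cite{JX} reduce it in certain ranges by using the large sieve to average over the pairs of a large set, and Vaughn~\cite{Vaughn} avoids it by changing to a different kind of hash function. We know of no earlier result deciding whether some other distribution of the modulus would remove it.

Our tools are classical. We use a mean value bound for multiplicative functions~\cite{HT}, and the model of Kubilius~\cite{Elliott} that underlies limit theorems of Erd\H{o}s--Kac type~\cite{EK}.

\subsection{New Results}

We show that the largest length needed to isolate every frequency of every $k$-sparse signal has order exactly $k\log(2N/k)$, for all $2\le k\le N$. We also find the order of the least number of distinct sample points, allowing for the fact that grids of non-coprime lengths overlap. When $k=N^{o(1)}$ these two quantities are asymptotic to
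\[
X\qquad\text{and}\qquad \frac{X^2}{2\log X},\qquad\text{where } X=(k-1)\log N,
\]
and both are attained by the smallest primes. Thus the optimality of primes holds without any coprimality assumption, and holds down to the leading constant.

For a random modulus $m\le Q<N$, we show that the best possible worst-case collision probability has order $\min\{1,Q^{-1}\log(2N/Q)\}$. No distribution removes the logarithm, although composite moduli improve on primes when $N=Q^{1+o(1)}$.

Uniformly random lengths are considerably worse than optimal ones. Suppose that $N/k\to\infty$ and $N\le k^{\bigo(1)}$, and put $T=\log\log(N/k)$. If the length is uniform in $(Q/2,Q]$, where
\[
Q=k\exp\big(T^2/2+x\sqrt{T^3/3}\,\big),
\]
then the worst-case probability of isolating a given frequency tends to $\Phi(x)$, the standard normal distribution function. We also find the order of the expected cost of isolating a frequency when $Q$ is chosen optimally.

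These sharp results concern isolation among all $k$ frequencies, which is what the non-adaptive algorithm requires. For the adaptive algorithm, which subtracts the modes it has found, we prove upper and lower bounds that do not match. They do show that its $\Theta(k)$ average-case sample bound cannot be made a worst-case bound by any choice of lengths. All our lower bounds concern isolation by aliasing, and they do not restrict other approaches such as Prony's method.

Section~\ref{sec:prelim} turns the problem into one about divisors and proves a covering lemma, which is the main new ingredient. Section~\ref{sec:optimal} determines the optimal deterministic and random lengths. Section~\ref{sec:worst} analyzes uniformly random lengths and the adaptive algorithm, and section~\ref{sec:conclusion} states what remains open.

\section{Mathematical Background}
\label{sec:prelim}

\subsection{Preliminaries}

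We consider signals
\[
S(t)=\sum_{\omega\in\Omega}a_\omega \e^{2\pi \mathrm{i}\omega t},\qquad \Omega\subset[-N/2,N/2)\cap\Z,\quad |\Omega|=k,\quad a_\omega\ne0,
\]
where $2\le k\le N$ are integers. A positive integer $m$ \emph{isolates} $\omega\in\Omega$ if no other member of $\Omega$ is congruent to $\omega$ modulo $m$.

A round of Phaseshift with length $m$ samples $S$ at the $2m$ points $j/m$ and $j/m+\eps$, $0\le j<m$. By \cite[Section 2.1 and Lemma 2.1(B)]{LWC}, for almost every $\eps\in(0,1/N]$ these samples identify exactly the isolated frequencies, together with their coefficients. We work in this noiseless setting. In the \emph{non-adaptive} algorithm every round sees the whole of $\Omega$. In the \emph{adaptive} algorithm a frequency is removed from $\Omega$ once it has been found.

The letter $p$ always denotes a prime, $\varphi$ is Euler's function, and $\theta(x)=\sum_{p\le x}\log p$. We write $f\ll g$ for $f=\bigo(g)$, and $f\asymp g$ for $f\ll g\ll f$. Implied constants are absolute unless a subscript says otherwise. Put
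\[
\Lambda=\log(2N/k),\qquad I_Q=(Q/2,Q]\cap\Z,\qquad j(p)=\lfloor\log_2p\rfloor .
\]
For real $Q\ge1$ we have $|I_Q|\ge Q/3$. The number $\pi_j$ of primes with $j(p)=j$ satisfies $\pi_j\asymp2^j/j$ for $j\ge1$.

We say that a list of positive integers \emph{covers} $m$ if $m$ divides one of its entries. It covers a set if it covers each integer in that set.

\begin{lemma}
\label{lem:reduction}
The lengths that fail to isolate a given $\omega\in\Omega$ are covered by $k-1$ positive integers below $N$. Conversely, given at most $k-1$ positive integers below $N$, there are $\Omega$ and $\omega\in\Omega$ such that no length covered by these integers isolates $\omega$.
\end{lemma}

\begin{proof}
For the first statement take the integers $|\omega'-\omega|$ with $\omega'\in\Omega\setminus\{\omega\}$. For the second, let $\omega$ be the least integer of the band, include $\omega+D$ in $\Omega$ for each given integer $D$, and add arbitrary frequencies until there are $k$.
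\end{proof}

We use the prime number theorem and Mertens' estimates, including their form for a fixed arithmetic progression, without further comment. We also need three standard results. The first is that
\begin{equation}
\label{eq:sieve}
\#\{m\in I_Q:\ m\text{ has no prime factor}\le z\}\gg \frac{Q}{\log z}\qquad(2\le z\le\sqrt Q).
\end{equation}
When $z$ is at most a small fixed power of $Q$, this follows from the fundamental lemma of the sieve \cite[Theorem 2.5]{HR}. For larger $z$ it follows by counting the primes in $I_Q$. The other two are as follows.

\begin{thm}[{\cite[Theorem 01]{HT}}]
\label{thm:mean}
Let $g\ge0$ be multiplicative. Suppose that $\sum_{p\le t}g(p)\log p\le At$ for all $t\ge1$, and that $\sum_p\sum_{\nu\ge2}g(p^\nu)p^{-\nu}\log p^\nu\le A$. Then for $Q\ge2$,
\[
\sum_{n\le Q}g(n)\ll_A\frac{Q}{\log Q}\sum_{n\le Q}\frac{g(n)}n\ll_A\frac{Q}{\log Q}\exp\Big(\sum_{p\le Q}\frac{g(p)}p\Big).
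\]
\end{thm}

\begin{thm}[{Kubilius; see \cite[Chapter 3]{Elliott}}]
\label{thm:kubilius}
Let $m$ be uniform on the integers in $[1,Q]$, and let $v\ge2$ satisfy $\log Q/\log v\to\infty$. Then the total variation distance between $(\mathbf 1_{p\mid m})_{p\le v}$ and a vector of independent Bernoulli variables with means $1/p$ tends to zero.
\end{thm}

Subtracting the counts up to $Q/2$ from those up to $Q$ shows that Theorem~\ref{thm:kubilius} also holds for $m$ uniform on $I_Q$.

\subsection{Technical Lemmas}

We begin with a family of lengths that is hard to cover. For $4\le Q\le N$, let $\cR(Q,N)$ consist of the members of $I_Q$ with no prime factor at most $\min\{2N/Q,\sqrt Q\}$.

\begin{lemma}
\label{lem:rough}
The proportion of $\cR(Q,N)$ that divides a given positive integer $D<N$ is $\bigo(Q^{-1}\log(2N/Q))$. Consequently there is an absolute constant $C_1\ge4$ such that, if $Q=C_1k\Lambda\le N$, then any given frequency of any $k$-sparse signal is isolated by at least half of $\cR(Q,N)$.
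\end{lemma}

\begin{proof}
Suppose that $2N/Q\le\sqrt Q$. If $m<m'$ are members of $\cR(Q,N)$, then $m'/\gcd(m,m')$ is a divisor of $m'$ greater than $1$, so it exceeds $2N/Q$. Hence $\lcm(m,m')>N$. At most one member divides $D$, and \eqref{eq:sieve} gives the bound.

Otherwise the members are the primes of $I_Q$. At most $\log N/\log(Q/2)$ of them divide $D$, which is a proportion $\bigo(Q^{-1}\log N)$. In this case $N\le(2N/Q)^3$, so the bound holds again.

The last assertion follows from Lemma~\ref{lem:reduction} and a union bound, since $Q\ge k$ implies $\log(2N/Q)\le\Lambda$.
\end{proof}

The next lemma says that covering \emph{all} integers up to $Q$ costs only a constant factor more than covering this family. The idea is to group the small primes into blocks and to replace each prime factor of $m$ by the product of its block. Many integers then acquire the same multiple. An integer with unusually many small prime factors would acquire too large a multiple, so it is treated with smaller blocks. Such integers are rare enough to make up for this.

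\begin{lemma}[Covering lemma]
\label{lem:cover}
Let $2\le y\le Q$. The integers in $[1,Q]$ can be partitioned into classes $\cC$ such that $\lcm(\cC)\le Qy$ for every class and
\[
\sum_{\cC}|\cC|^{1/2}\ll\frac{Q}{\log y}.
\]
\end{lemma}

\begin{proof}
Let $J$ be a positive integer. For each $j\ge1$ put $w=\lceil\sqrt{J/j}\,\rceil$, and divide the primes with $j(p)=j$ into $\lceil\pi_j/w\rceil$ blocks of at most $w$ primes each. Blocks are singletons when $j\ge J$. Call the least prime of a block its \emph{leader}.

Define completely multiplicative functions $\sigma_J$ and $B_J$ by letting $\sigma_J(p)$ be the leader, and $B_J(p)$ the product, of the block containing $p$. Define a completely additive function $e_J$ by
\[
e_J(p)=\begin{cases}2\sqrt{J\,j(p)}&\text{if } j(p)<J,\\ 0&\text{otherwise.}\end{cases}
\]
With $j=j(p)$ we have $\log_2(B_J(p)/p)\le(w-1)(j+1)\le e_J(p)$. Therefore
\begin{equation}
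\label{eq:blocks}
\sigma_J(m)\le m,\qquad m\mid B_J(m),\qquad B_J(\sigma_J(m))=B_J(m)\le m\,2^{e_J(m)}.
\end{equation}

Put $L=\log_2y\ge1$. The \emph{level} of $m$ is the largest $J\in\{1,2,4,\dots\}$ with $J\le L$ and $e_J(m)\le L$. It exists because $e_1=0$. Two integers in $[1,Q]$ belong to the same class if they have the same level $J$ and the same value $n=\sigma_J(m)\le Q$. By \eqref{eq:blocks}, all members of this class divide $B_J(n)\le Qy$.

It remains to bound the sum. Consider a class with parameters $J$ and $n$, and a member $m$. If $2J\le L$, then $e_{2J}(n)=e_{2J}(m)>L$ by the maximality of $J$. So in every case
\begin{equation}
\label{eq:excess}
e_{2J}(n)\ge L-2J.
\end{equation}
Let $b(p)$ be the size of the level-$J$ block of $p$. Let $g$ be the completely multiplicative function with
\[
g(p)=b(p)^{1/2}\exp\big(e_{2J}(p)/(16J)\big)
\]
at leaders, and $g(p)=0$ at all other primes. The class has at most $\prod_{p^\nu\|n}b(p)^\nu$ members, so \eqref{eq:excess} gives
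\begin{equation}
\label{eq:classsize}
|\cC|^{1/2}\le \e^{1/8}\,\e^{-L/(16J)}\,g(n).
\end{equation}

We check the hypotheses of Theorem~\ref{thm:mean}. Since $e_{2J}(p)\le4J$ and $b(p)\le p$, we have $g(p)\le\e^{1/4}\sqrt p\le0.91p$. Also
\[
\sum_{j(p)=j}g(p)\le\sum_{j(p)=j}g(p)^2\le\e^{1/2}\pi_j.
\]
Hence $\sum_{p\le t}g(p)\log p\ll t$, and the sum over higher prime powers is $\ll\sum_jj\pi_j4^{-j}\ll1$. Both bounds are uniform in $J$.

By Cauchy--Schwarz, the sum of $b(p)^{1/2}$ over the leaders with $j(p)=j$ is at most $\pi_jw^{-1/2}+\pi_j^{1/2}$. It follows that
\[
\sum_{j(p)<2J}\frac{g(p)}p\ll\sum_{j<2J}\Big(\frac1j\Big(\frac jJ\Big)^{1/4}+2^{-j/2}\Big)\ll1 .
\]
For $j(p)\ge2J$ we have $g(p)=1$. As $2^J\le Q$, this yields
\[
\sum_{p\le Q}\frac{g(p)}p\le\log\frac{\log Q}{J}+\bigo(1),
\]
and Theorem~\ref{thm:mean} gives $\sum_{n\le Q}g(n)\ll Q/J$. Summing \eqref{eq:classsize} over $n$ and $J$, we obtain
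\[
\sum_\cC|\cC|^{1/2}\ll\frac QL\sum_J\frac LJ\,\e^{-L/(16J)}\ll\frac QL,
\]
because the ratios $L/J$ lie in a geometric progression of ratio $2$.
\end{proof}

The exponent $1/2$ allows us to control partial covers as well as complete ones.

\begin{lemma}
\label{lem:count}
Let $Q\ge2$ and $N\ge4Q$ be real, and put $\lambda=\log(N/Q)$ and $h=\min\{\lambda,\log Q\}$. The following hold for an absolute constant $C_2$.
\begin{itemize}
\item[\rm(A)] The interval $[1,Q]$ is covered by $\lceil C_2Q/\lambda\rceil$ positive integers below $N$.
\item[\rm(B)] For each integer $n\ge1$, there are $n$ positive integers below $N$ that cover all but at most $C_2Q^2/(n\lambda h)$ integers in $[1,Q]$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $y=\min\{N/(2Q),Q\}$, so that $\log y\ge h/2$. Write $R=\sum_\cC|\cC|^{1/2}\ll Q/\log y$. Let $t\ge1$ be the largest integer with $(Qy)^t<N$. Any $t$ classes are covered by a single integer below $N$.

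We claim that $t\log y\ge\lambda/4$. If $y=N/(2Q)$, then already $\log y\ge\lambda/2$. If $y=Q$, then $2t\ge t+1\ge\log N/(2\log Q)$.

There are at most $R$ classes, so $\lceil R/t\rceil$ integers cover them all. This proves (A). For (B), cover the $nt$ largest classes. Each remaining class has $|\cC|^{1/2}\le R/(nt)$, so together they contain at most $R^2/(nt)$ integers.
\end{proof}

To obtain leading constants, we show that the integers which are not a bounded multiple of a prime can be covered at negligible cost.

\begin{lemma}
\label{lem:composite}
For every $\delta>0$ there are positive integers $t$ and $V$ with the following property. For all large $Q$ there is a list $\cD$ of positive integers, each at most $Q^t$, such that $\sum_{D\in\cD}\log D\le\delta Q$, and every $m\le Q$ divides $VD$ for some $D$ that is either an entry of $\cD$ or a prime factor of $m$.
\end{lemma}

\begin{proof}
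Let $A\ge2$ be a power of two. Put $t=2A$ and $V=(A^3)!$, and include $1$ in $\cD$.

Suppose first that $m$ is not a product of two integers that are both at least $A$. If $m$ has a prime factor $p\ge A$, then $m/p<A$, and so $m\mid Vp$. If it has none, then $m<A^3$, since otherwise it would have a divisor in $[A,A^2)$ with cofactor greater than $A$. In that case $m\mid V$.

Every other $m\le Q$ can be written as $ab$ with $U\le a<2U$ and $b\le Q/U$, for some power of two $U\in[A,\sqrt Q]$. For each such $U$, use Lemma~\ref{lem:count}(A) to cover $[1,2U]$ and $[1,Q/U]$ by integers below $Q^A$. Place in $\cD$ all products of an entry of the first cover and an entry of the second. With $L=A\log Q$, the number of these products is, for large $Q$,
\[
\ll\sum_U\Big(1+\frac UL\Big)\Big(1+\frac{Q}{UL}\Big)\ll\log Q+\frac{\sqrt Q}{L}+\frac{Q}{AL}+\frac{Q\log Q}{L^2}\ll\frac{Q}{AL}.
\]
Each has logarithm at most $2L$. The total is $\bigo(Q/A)$, and it suffices to take $A$ large.
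\end{proof}

We finish with two elementary facts. The first combines a long list of small integers into a short list of large ones.

\begin{lemma}
\label{lem:pack}
Let $N>1$ be real and let $n\ge1$ be an integer. A finite list of positive integers with product $\Pi$ is covered by $n$ positive integers below $N$ in either of these cases:
\begin{itemize}
\item[\rm(A)] all entries are below $N$, and $\Pi\le N^{n/2}$;
\item[\rm(B)] all entries are at most $B<N$, and $\Pi\le(N/B)^n$.
\end{itemize}
\end{lemma}

\begin{proof}
For (A), repeatedly replace two entries by their product whenever that product is below $N$. If $n'\ge2$ entries remain, then any two have product at least $N$. So $\Pi\ge N^{n'/2}$, and $n'\le n$.

For (B), multiply the entries in order, starting a new product when the current one would reach $N$. Each completed product is at least $N/B$. Starting an $(n+1)$st product would therefore force $\Pi>(N/B)^n$.
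\end{proof}

The second will account for sample points shared by several grids.

\begin{lemma}
\label{lem:totient}
For every sufficiently large $Q$ there is a positive integer $W\le Q^{1/5}$ such that the following hold.
\begin{itemize}
\item[\rm(A)] If $\varphi(m)\le Q$, then $m$ has a divisor $r\le2Q$ with $m\mid Wr$.
\item[\rm(B)] If $\varphi(m)>Q$, then $\log m\le2\varphi(m)Q^{-1}\log Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $m\le\varphi(m)^2$ for $m>6$. This gives (B), since $t^{-1}\log t$ decreases for $t\ge\e$.

Let $W$ be the product of the primes up to $\frac1{10}\log Q$, and put $r=m/\gcd(m,W)$. In case (A) we have $m\le Q^2$, so $m$ has $\bigo(\log Q/\log\log Q)$ prime factors that do not divide $W$. Hence
\[
\varphi(m)=r\prod_{p\mid\gcd(m,W)}(p-1)\prod_{p\mid m,\ p\nmid W}\Big(1-\frac1p\Big)\ge\frac r2 .\qedhere
\]
\end{proof}

\section{Optimal Sample Lengths}
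\label{sec:optimal}

\subsection{Deterministic}

Call a finite set $\cM$ of lengths \emph{isolating} if every frequency of every $k$-sparse signal of bandwidth $N$ is isolated by some member of $\cM$. By Lemma~\ref{lem:reduction}, this means exactly that $\cM$ is not covered by $k-1$ positive integers below $N$. Define
\[
Q^*(k,N)=\min_\cM\,\max\cM,\qquad
\Sigma(k,N)=\min_\cM\,\big|\{j/m:\ m\in\cM,\ 0\le j<m\}\big|,
\]
where both minima are over isolating sets. A point common to several grids is counted only once in $\Sigma$.

\begin{thm}
\label{thm:det}
Put $X=(k-1)\log N$. Uniformly for $2\le k\le N$,
\[
Q^*(k,N)\asymp k\log\frac{2N}k,\qquad \Sigma(k,N)\asymp\min\Big\{N,\frac{X^2}{\log(2+X)}\Big\}.
\]
If $N\to\infty$ and $k=N^{o(1)}$, then
\[
Q^*(k,N)\sim X,\qquad\Sigma(k,N)\sim\frac{X^2}{2\log X}.
\]
\end{thm}

\begin{proof}
\emph{Upper bounds.} The set $\{N\}$ is isolating. Together with Lemma~\ref{lem:rough}, this gives $Q^*\le C_1k\Lambda$ and $\Sigma\le N$. As in~\cite{EGH}, the primes up to $Y$ are isolating once $\theta(Y)\ge X$, because a product of $k-1$ positive integers below $N$ is less than $\e^X$. So as $X\to\infty$,
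\begin{equation}
\label{eq:primes}
Q^*\le(1+o(1))X,\qquad\Sigma\le(1+o(1))\frac{X^2}{2\log X}.
\end{equation}

\emph{The order of $Q^*$.} Let $Q=ck\Lambda$ with $c=\min\{1/8,1/(4C_2)\}$. If $Q<2$ there is nothing to prove. Otherwise note that $N/Q=\e^\Lambda/(2c\Lambda)\ge4\e^{\Lambda/2}$. By Lemma~\ref{lem:count}(A), the interval $[1,Q]$ is covered by at most $\lceil2cC_2k\rceil\le k-1$ integers below $N$. Thus $Q^*>Q$.

\emph{The order of $\Sigma$.} Only finitely many pairs $(k,N)$ have $X$ below a given bound, so we may assume that $X$, and hence $N$, is large. Let $\cM$ attain $\Sigma$. We may assume $\Sigma<N$, so that all members of $\cM$ are below $N$. Counting reduced fractions gives
\begin{equation}
\label{eq:reduced}
\sum_{m\in\cM}\varphi(m)\le\Sigma.
\end{equation}

Put $Y=\min\{X,N^{2/3}\}$ and $Q=cY$, where $c$ is now a small absolute constant. Apply Lemma~\ref{lem:cover} to $[1,2Q]$ with $y=Q^{1/5}$, and multiply the least common multiple of each class by the integer $W$ of Lemma~\ref{lem:totient}. This covers every $m$ with $\varphi(m)\le Q$ by $\bigo(Q/\log Q)$ integers, each at most $2Q^{7/5}<N$. Their logarithms sum to $\bigo(Q)$, which is at most $X/4$ if $c$ is small.

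Add to this list the members of $\cM$ with $\varphi(m)>Q$. By Lemma~\ref{lem:totient}(B) and \eqref{eq:reduced}, their logarithms sum to at most $2\Sigma Q^{-1}\log Q$. The list now covers the isolating set $\cM$, so by Lemma~\ref{lem:pack}(A) its logarithms must sum to more than $X/2$. Therefore
\[
\Sigma\gg\frac{XQ}{\log Q}\gg\frac{Y^2}{\log Y}\gg\min\Big\{N,\frac{X^2}{\log X}\Big\}.
\]

\emph{The leading constants.} Now let $k=N^{o(1)}$, so that $X=N^{o(1)}$ and $X\to\infty$. Let $\cM$ attain either $Q^*$ or $\Sigma$, and let $\cP$ be the set of primes that divide some member of $\cM$. Fix $0<\delta<1/5$. We claim that for large $N$,
\begin{equation}
\label{eq:support}
\sum_{p\in\cP}\log p>(1-4\delta)X .
\end{equation}

Put $Q=2X/\delta$. By \eqref{eq:primes}, all members of $\cM$ are at most $X^2$. If $\cM$ attains $Q^*$, it has no member with $\varphi(m)>Q$. If it attains $\Sigma$, the logarithms of such members sum to at most $2\Sigma Q^{-1}\log Q\le2\delta X$.

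Form a list from these members, the primes of $\cP$, and the list $\cD$ that Lemma~\ref{lem:composite} provides for the parameters $\delta^2/4$ and $2Q$. By that lemma and Lemma~\ref{lem:totient}(A), every member of $\cM$ divides $VWD$ for some entry $D$ of our list. All entries are at most some $B=N^{o(1)}$, and $VW=N^{o(1)}$. If \eqref{eq:support} failed, the logarithms of the entries would sum to at most
\[
2\delta X+(1-4\delta)X+\delta X\le(k-1)\log\frac{N}{VWB}.
\]
By Lemma~\ref{lem:pack}(B), the list would be covered by $k-1$ integers below $N/(VW)$. Multiplying these by $VW$ would give a cover of $\cM$, a contradiction. This proves the claim.

If $\cM$ attains $Q^*$, then \eqref{eq:support} gives $\theta(Q^*)>(1-4\delta)X$. Since $\delta$ is arbitrary, $Q^*\ge(1-o(1))X$.

If $\cM$ attains $\Sigma$, its grids contain the reduced fractions with denominators in $\cP$. Put $Z=(1-5\delta)X$ and $\tau=(Z-1)/\log Z$. The function $(t-1)/\log t$ increases for $t>1$, so
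\[
\sum_{p\in\cP}(p-1-\tau\log p)\ge\sum_{p\le Z}(p-1-\tau\log p).
\]
Also $\sum_{p\in\cP}\log p\ge\theta(Z)$ for large $N$, by \eqref{eq:support}. Hence
\[
\Sigma\ge\sum_{p\in\cP}(p-1)\ge\sum_{p\le Z}(p-1)\sim(1-5\delta)^2\frac{X^2}{2\log X}.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\noindent\textbf{Remarks.}
(i) The theorem remains true if $\Sigma$ is defined by minimizing $\sum_{m\in\cM}m$, since the upper bounds were obtained from that sum. Being isolating is the same as $(k-1)$-disjunctness of the matrix whose rows are the residue classes. So for $k=N^{o(1)}$ the Chinese remainder sieve is asymptotically optimal among all disjunct matrices of this form.

(ii) A pairwise coprime subset of $[2,Q]$ has no more members than there are primes up to $Q$, and it covers itself. Coprime lengths must therefore reach order $\min\{N,k\log k\}$. For $N$ of order $k\log k$, say, arbitrary lengths need only reach order $k\log\log k$.

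(iii) The non-adaptive Las Vegas algorithm of~\cite{LWC} uses lengths at most $c_2k$ for a constant $c_2$. Once $N/k$ exceeds a constant depending on $c_2$, there is a signal with a frequency that this algorithm never isolates.

\subsection{Randomized}

For integers $1\le Q<N$, let
\[
\kappa(Q,N)=\min_\mu\ \max_{1\le D<N}\ \mu\{m:\ m\mid D\},
\]
where $\mu$ runs over all probability distributions on $\{1,\dots,Q\}$. This is the smallest worst-case collision probability that a random modulus can achieve for two distinct frequencies.

\begin{thm}
\label{thm:hash}
Uniformly for $1\le Q<N$,
\[
\kappa(Q,N)\asymp\min\Big\{1,\frac{\log(2N/Q)}{Q}\Big\}.
\]
If $N\to\infty$, $\log Q=o(\log N)$ and $\log N=o(Q)$, then $\kappa(Q,N)\sim Q^{-1}\log N$.
\end{thm}

\begin{proof}
The upper bound is trivial for $Q<4$, and otherwise it follows from Lemma~\ref{lem:rough}. If $[1,Q]$ is covered by $n$ integers below $N$, then $\kappa\ge1/n$. We take $n=Q$ when $Q=1$ or $N<4Q$, and use Lemma~\ref{lem:count}(A) in the remaining cases. This proves the first assertion.

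For the second, the distribution that gives each prime $p\le Q$ the weight $(\log p)/\theta(Q)$ shows that $\kappa\le(\log N)/\theta(Q)$. Conversely, fix $\delta>0$ and append the primes up to $Q$ to the list of Lemma~\ref{lem:composite}. For large $Q$ the logarithms of the entries sum to at most $(1+2\delta)Q$. Apply Lemma~\ref{lem:pack}(B) with $N/V$ in place of $N$, and multiply the resulting integers by $V$. This covers $[1,Q]$ by
\[
\Big\lceil\frac{(1+2\delta)Q}{\log(N/(VQ^t))}\Big\rceil=(1+2\delta+o(1))\frac{Q}{\log N}
\]
integers below $N$. Now let $\delta\to0$.
\end{proof}

\section{Worst-case analysis}
\label{sec:worst}

We turn to lengths drawn uniformly from $I_Q$. The experiments in~\cite{LWC} likewise use an interval whose endpoints have ratio two. Let $\rho(k,N,Q)$ be the minimum, over all $k$-sparse signals and all their frequencies $\omega$, of the probability that such a length isolates $\omega$. By Lemma~\ref{lem:reduction}, it is the least proportion of $I_Q$ that $k-1$ positive integers below $N$ can leave uncovered.

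\subsection{The cost of uniformly random lengths}

Suppose that the non-adaptive algorithm draws its lengths independently from $I_Q$. In the worst case, the expected number of samples it reads before finding a given frequency has order $Q/\rho(k,N,Q)$. We determine the best value that can be reached by tuning $Q$.

\begin{thm}
\label{thm:cost}
Put $H=\min\{\Lambda,\log(k\Lambda)\}$. Uniformly for $2\le k\le N$,
\[
\inf_{Q\ge1}\frac{Q}{\rho(k,N,Q)}\asymp k\Lambda H.
\]
\end{thm}

\begin{proof}
Note that $H\gg1$. For the upper bound take $Q=C_1k\Lambda$. If $Q>N$, replace it by $2N$, for which $\rho=1$. Otherwise $|\cR(Q,N)|\gg Q/H$ by \eqref{eq:sieve}, and Lemma~\ref{lem:rough} gives $\rho\gg1/H$.

For the lower bound we may assume $\rho>0$. Then $I_Q$ is isolating, so $Q\gg k\Lambda$ by Theorem~\ref{thm:det}. Since $\rho\le1$, we are done if $\Lambda$ is bounded or if $Q\ge k\Lambda^2$. In the remaining case $Q\ge2$ and $N/Q\ge\e^\Lambda/(2\Lambda^2)\ge\e^{\Lambda/2}\ge4$. Lemma~\ref{lem:count}(B) then applies with $n=k-1$, $\lambda\gg\Lambda$ and $h\gg H$. It gives $\rho\ll Q/(k\Lambda H)$.
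\end{proof}

For $N=k^d$ with $d>1$ fixed, uniform lengths thus cost order $k\log^2k$, while the lengths of Lemma~\ref{lem:rough} cost order $k\log k$.

\subsection{A limit law for the probability of isolation}

The upper bound in Theorem~\ref{thm:cost} relies on the rare draws that have no small prime factor. For a \emph{typical} draw to succeed, $Q$ has to be much larger.

\begin{thm}
\label{thm:gauss}
Suppose that $N/k\to\infty$ and $\log N=\bigo(\log k)$, and put $T=\log\log(N/k)$. For each fixed real $x$, if
\[
Q=k\exp\big(T^2/2+x\sqrt{T^3/3}\,\big),
\]
then
\[
\rho(k,N,Q)\longrightarrow\Phi(x)=\frac1{\sqrt{2\pi}}\int_{-\infty}^x\e^{-u^2/2}\,\mathrm{d}u .
\]
\end{thm}

\begin{proof}
We define an additive function $f$ such that one difference can cover about $\e^{f(m)}$ lengths resembling $m$, and not many more. Put
\[
z=N/k,\qquad F=\log(Q/k),\qquad E=T^{5/4},\qquad K=T^{9/8}.
\]
Then $\log z=\e^T$, $\log(N/Q)\sim\e^T$ and $K\log T=o(E)$. For large $T$ we also have $2N/Q\le z$. Let $\cG$ be the set of primes with $5T\le j(p)\le\e^T/T^4$, all of which are at most $z$, and put
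\[
f(m)=\sum_{p\mid m,\ p\in\cG}\big(T-\log j(p)\big).
\]

\emph{The distribution of $f$.} By hypothesis $\e^T=\bigo(\log Q)$, so Theorem~\ref{thm:kubilius} applies to the primes of $\cG$. We have $\log j(p)=\log\log p+\bigo(1)$. Mertens' estimate and partial summation show that, in the independent model, $f$ has mean $T^2/2+\bigo(T\log T)$ and variance $T^3/3+\bigo(T^2\log T)$. Its summands are bounded by $T$, so Lindeberg's central limit theorem applies. As $E=o(T^{3/2})$, for $m$ uniform on $I_Q$ we get
\begin{equation}
\label{eq:clt}
\Pr[f(m)\le F-E]\to\Phi(x),\qquad \Pr[f(m)\ge F+E]\to1-\Phi(x).
\end{equation}

\emph{Typical lengths.} Let $s(m)$ be the largest divisor of $m$ composed of primes at most $z$. Let $a(m)$ be the product of the distinct primes of $\cG$ that divide $m$. Call $m\in I_Q$ \emph{typical} if
\begin{itemize}
\item $\log s(m)\le T\e^T$;
\item $s(m)$ has at most $K$ prime factors;
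\item $s(m)/a(m)$ has at most $T^{1/8}$ prime factors.
\end{itemize}
Here prime factors are counted with multiplicity. Since $\Pr[d\mid m]\le3/d$ for every $d$, these three quantities have expectations $\bigo(\e^T)$, $\bigo(T)$ and $\bigo(\log T)$, respectively. By Markov's inequality, all but $o(Q)$ members of $I_Q$ are typical.

\emph{Lengths with small $f$ are rarely covered.} Fix a positive integer $D<N$. We count its typical divisors $m\in I_Q$ with $f(m)\le F-E$, assuming that there is at least one. For such a divisor $D/m<2N/Q\le z$. Thus $m/s(m)=D/s(D)$, and $m$ is determined by $s(m)$. Moreover $s(D)\le z\,s(m)$, so that
\[
\sum_{p\mid s(D)}j(p)\le\log_2s(D)\le3T\e^T .
\]
For $p\in\cG$ we have $\e^{-f(p)}=j(p)\e^{-T}$. Hence the sum of $\e^{-f(p)}$ over the primes $p\in\cG$ dividing $D$ is at most $3T$.

Each possible value $a$ of $a(m)$ is a product of at most $K$ distinct such primes, and satisfies $f(a)\le F-E$. The number of these values is therefore at most
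\[
\sum_a\e^{F-E-f(a)}\le\e^{F-E}(1+3T)^K .
\]
There are at most $(1+3T\e^T)^{T^{1/8}}$ possible values of $s(m)/a(m)$. So the number of divisors in question is at most
\[
\exp\big(F-E+\bigo(K\log T)\big)=o(Q/k),
\]
uniformly in $D$. Any $k-1$ integers below $N$ thus cover only $o(Q)$ typical lengths with $f(m)\le F-E$. By \eqref{eq:clt}, $\liminf\rho\ge\Phi(x)$.

\emph{Lengths with large $f$ can be covered.} For $5T\le j\le\e^T/T^4$ put $w_j=\lfloor\e^T/(jT^2)\rfloor$. For large $T$ we have
\[
\frac{\e^T}{2jT^2}\le w_j\le\e^T\le\pi_j .
\]
Divide the primes with $j(p)=j$ into blocks with sizes in $[w_j,2w_j)$, and let each prime outside $\cG$ form a block by itself. Call two positive integers equivalent if they have the same number of prime factors, with multiplicity, in each block. Let $B(m)$ be obtained from $m$ by replacing each prime factor by the product of its block. Then $B(m)$ covers the whole equivalence class of $m$.

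Let $m$ be typical, with $f(m)\ge F+E$. A block inside $\cG$ has product at most $2^{4\e^T/T^2}$, so
\[
B(m)\le Q\,2^{4K\e^T/T^2}=Q\exp(o(\e^T))<N .
\]
The class of $m$ lies in $[1,2^KQ]$. We obtain members of it by replacing each prime factor of $a(m)$ by any prime of the same block, leaving $m/a(m)$ unchanged. Each member arises in at most $K^K$ ways, so the class has at least
\[
K^{-K}\prod_{p\mid a(m)}w_{j(p)}\ge\e^{F+E}(2T^2K)^{-K}
\]
members. Distinct classes are disjoint, so the number of classes that contain such an $m$ is at most
\[
2^KQ\,\e^{-F-E}(2T^2K)^K=k\exp\big(-E+\bigo(K\log T)\big)=o(k).
\]
Thus for large $T$, the typical lengths with $f(m)\ge F+E$ are covered by $k-1$ integers below $N$. By \eqref{eq:clt}, $\limsup\rho\le\Phi(x)$.
\end{proof}

\subsection{The adaptive algorithm}

The signals of Lemma~\ref{lem:reduction} hide one frequency behind the others, and subtracting the others exposes it. Lower bounds for the adaptive algorithm need signals in which almost all frequencies collide. We obtain these from values of polynomials.

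We use the following case of a theorem of Heath-Brown \cite[Theorem 1]{HB}. If $G_r$ is the $r$-th iterate of the polynomial $t^2+1$, then for fixed $r$ and all sufficiently large $p$,
\begin{equation}
\label{eq:hb}
|G_r(\Z/p\Z)|=\mu_rp+\bigo_r(\sqrt p),\qquad\text{where }\mu_r\sim2/r\text{ as }r\to\infty.
\end{equation}
That theorem requires $0,G_1(0),\dots,G_r(0)$ to be distinct modulo $p$. This holds for large $p$ because they are distinct integers.

The \emph{cost} of a run is the sum of the lengths it uses before all frequencies are found, which is half the number of samples read.

\begin{thm}
\label{thm:adaptive}
The following hold for the adaptive algorithm.
\begin{itemize}
\item[\rm(A)] There is a random rule for choosing lengths with expected cost $\bigo(k\log(2N/k))$ on every signal.
\item[\rm(B)] Let $d\ge2$ be squarefree, and let the frequencies be $1^d,2^d,\dots,k^d$. Suppose that each length is uniform on some $I_Q$, where $Q$ may depend arbitrarily on the earlier rounds. Then the expected cost is $\gg_d k(\log k)^{1-\varphi(d)/d}$.
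\item[\rm(C)] For every $A\ge1$ there is a $d$ such that, for all large $k$, some set of $k$ frequencies in $[0,k^d]$ has cost at least $Ak$ for every sequence of lengths.
\end{itemize}
\end{thm}

\begin{proof}
(A) When $n\ge2$ frequencies remain, put $Q=C_1n\log(2N/n)$ and draw the length uniformly from $\cR(Q,N)$. Use the length $N$ instead if $Q>N$, and the length $1$ if $n=1$. By Lemma~\ref{lem:rough}, the expected number of frequencies left after $\ell$ rounds is at most $2^{-\ell}k$. A round costs $\bigo(\psi(n))$, where $\psi(n)=n\log(\e N/n)$ is increasing and concave on $[0,N]$. By Jensen's inequality the expected cost is $\ll\sum_{\ell\ge0}\psi(2^{-\ell}k)\ll k\Lambda$.

For (B) and (C), suppose that the frequencies are values of an integer polynomial at integers, and let $\nu(m)$ be the number of values of that polynomial modulo $m$. When a frequency is found with length $m$, its residue class modulo $m$ becomes empty. So all the rounds of length $m$ together find at most $\nu(m)\le m$ frequencies. In particular, lengths up to $k^{1/3}$ find at most $k^{2/3}$ frequencies in total. We may assume that $k$ is large, so that this is at most $k/2$.

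(B) The function $g(m)=\nu(m)/m\le1$ is multiplicative, and $g(p)\le1/\gcd(d,p-1)+1/p$. The mean of $1/\gcd(d,a-1)$ over the reduced residues $a$ modulo $d$ is
\[
\prod_{p\mid d}\frac{p-2+1/p}{p-1}=\frac{\varphi(d)}d .
\]
Therefore
\[
\sum_{p\le Q}\frac{g(p)}p\le\frac{\varphi(d)}d\log\log Q+\bigo_d(1).
\]
For $m$ uniform on $I_Q$, Theorem~\ref{thm:mean} now gives $\E\,\nu(m)\ll_dQ(\log Q)^{\varphi(d)/d-1}$.

Condition on the earlier rounds, and consider a round with $Q>k^{1/3}$. The expected number of frequencies it finds is $\ll_d(\log k)^{\varphi(d)/d-1}$ times its expected length. If the expected cost is finite, the algorithm halts almost surely, and these rounds find at least $k/2$ frequencies. Summing over the rounds proves the bound.

(C) By \eqref{eq:hb} there are integers $r$ and $P\ge2A$ such that $|G_r(\Z/p\Z)|\le p/(2A)$ for all $p>P$. Put $W=(P!)^P$, and take the distinct frequencies $WG_r(1),\dots,WG_r(k)$. For large $k$ they are at most $k^d$, where $d=2^r+1$.

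We claim that $\nu(m)\le m/(2A)$ for all $m\ge P$. This is immediate if $m$ has a prime factor greater than $P$. Otherwise $\gcd(m,W)\ge\min\{m,2^P\}\ge2A$, and the claim follows because all values are multiples of $W$. For large $k$, lengths $m\ge P$ must find at least $k/2$ frequencies, so they sum to at least $Ak$.
\end{proof}

The squares already force expected cost $\gg k\sqrt{\log k}$ for uniformly random lengths. Taking $d$ to be a product of sufficiently many of the first primes brings the exponent of the logarithm arbitrarily close to $1$.

\section{Conclusion}
\label{sec:conclusion}

For the non-adaptive algorithm, the effect of dropping coprimality is now determined. The largest length must have order $k\log(2N/k)$. Primes are asymptotically optimal when $k=N^{o(1)}$, and composite lengths can improve the order of the largest length only when $N=k^{1+o(1)}$. When $N$ is a fixed power of $k$, drawing lengths uniformly loses one further logarithm in expected cost, and a typical draw succeeds only when $Q/k$ exceeds every fixed power of $\log k$.

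We have not determined the optimal worst-case cost of the adaptive algorithm. For $N=k^d$, Theorem~\ref{thm:adaptive} places it between $A(d)k$, where $A(d)\to\infty$ as $d\to\infty$, and $\bigo(dk\log k)$. It remains open whether subtraction removes the factor $\log k$ for every fixed $d$.

\end{document}
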